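# ON PREDICTION-TYPE GRADIENT METHODS FOR GOAL FUNCTIONS THAT ARE SKEW-SYMMETRIC ON AVERAGE OVER ELLIPSES

Claude

*Autonomous unpublished manuscript*

## 1. STATEMENT OF THE PROBLEM

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a closed convex set with nonempty interior, and let $\Phi(v,w)$ be convex and differentiable in $w$. We seek a point

$$v^*\in\operatorname{Argmin}\{\Phi(v^*,w)\mid w\in\Omega\}.\tag{1.1}$$

The field $F(v)=\nabla_w\Phi(v,v)$ is assumed to be Lipschitz on bounded subsets of $\Omega$. The solution set $\Omega^*$ consists of the points $v^*\in\Omega$ with $\langle F(v^*),w-v^*\rangle\ge0$ for all $w\in\Omega$.

The gradient process for (1.1) may rotate around a solution forever. Antipin [1] showed that a predictive feedback removes the rotation if

$$\Phi(w,v^*)\le\Phi(w,w)\quad\forall w\in\Omega,\ v^*\in\Omega^*.\tag{1.2}$$

Since (1.2) involves the unknown solution, he looked for conditions that can be checked beforehand and proposed skew-symmetry:

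$$\Delta(v,w):=\Phi(w,w)-\Phi(w,v)-\Phi(v,w)+\Phi(v,v)\ge0\quad\forall v,w\in\Omega.\tag{1.3}$$

We ask whether the feedback still works when (1.3) holds only on average, as $w$ runs over any small ellipse of a fixed shape centered at $v$. Such problems may violate (1.2), and their uncontrolled process may have cycles.

We prove the following for every shape other than a circle. If $\Omega$ is compact and the step parameter satisfies an explicit bound, then the implicit differential process of [1] approaches $\Omega^*$, with an estimate independent of the dimension (Theorem 1). If there are no constraints, $F$ has a Lipschitz Jacobian, and the step is small, then the same holds for bounded trajectories of the explicit process and of its iterative analog (Theorem 2).

Theorem 3 marks the limits of these results. Circles do not suffice. For nondegenerate ellipses a trajectory need not converge to a single point, and the iterative analogs can cycle with steps that are arbitrarily small relative to the Lipschitz constant of $F$.

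## 2. PROBLEMS THAT ARE SKEW-SYMMETRIC ON AVERAGE

Fix $\theta\in[0,1]$. Throughout the paper, $e,f$ denotes an orthonormal pair of vectors. Suppose that, for all interior points $v$, all $e,f$, and all small $r>0$,

$$\int_0^{2\pi}\Delta\bigl(v,\;v+r(f\cos\tau+\sqrt\theta\,e\sin\tau)\bigr)\,d\tau\ge0.\tag{2.1}$$

These ellipses are segments for $\theta=0$ and circles for $\theta=1$.

Let $S(v)$ be the symmetric part of the Jacobian $F'(v)$, with eigenvalues $\lambda_1\le\lambda_2\le\dots$. The trace of $S$ on a plane is at least $\lambda_1+\lambda_2$, so

$$\lambda_1+\theta\lambda_2=\min_{e,f}\{\langle Sf,f\rangle+\theta\langle Se,e\rangle\}.\tag{2.2}$$

Convexity in $w$ gives $\Delta(v,w)\le\langle F(w)-F(v),w-v\rangle$. Dividing (2.1) by $r^2$ and letting $r\to0$, we obtain

$$\lambda_1(v)+\theta\lambda_2(v)\ge0\quad\text{for almost all }v\in\Omega.\tag{2.3}$$

Only (2.3) is used below. For $\theta=0$ it means that $F$ is monotone. By (2.2), it defines a convex cone of fields, and it survives the addition of any skew-symmetric goal function convex in $w$. For gradient fields it is the $(1+\theta)$-plurisubharmonicity of Harvey and Lawson [2].

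**Example.** Let $0<\theta<1$ and $v=(x,y)\in\mathbb R\times\mathbb C$. Take $\Omega=\{-1\le x\le7,\ |y|^2\le\theta/28\}$ and $\Phi(v,w)=\langle F(v),w\rangle$, where

$$F=\nabla\bigl[\theta(1-\cos x_+)+x_+^2|y|^2\bigr]+(0,iy),\qquad x_+=\max(x,0).$$

For $x>0$, the quadratic form of $S$ at a vector $(a,\eta)$ is

$$(\theta\cos x+2|y|^2)a^2+8xa\langle y,\eta\rangle+2x^2|\eta|^2\ge(\theta\cos x-14|y|^2)a^2+x^2|\eta|^2\ge x^2(|\eta|^2-\theta a^2).$$

For $x<0$ we have $S=0$. Hence (2.3) holds. In the region $x<0$ the field is a pure rotation.

The points $(\pi,0)$ and $(2\pi,0)$ are zeros of $F$ with invertible Jacobian. Given any $v^*$, let $z\ne v^*$ be one of them. For small $t>0$, the field takes the value $-t(z-v^*)$ at a point $w=z+O(t)$. Therefore the inequality

$$\langle F(w),w-v^*\rangle\ge-C|F(w)|^2\quad\forall w\in\Omega\tag{2.4}$$

fails for every $v^*$ and $C$. In particular, (1.2) fails.

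Two lines of earlier work are close to our question. The first extends the extragradient method [3] to problems satisfying the weak Minty condition (2.4) [4, 5] or the stronger condition of negative comonotonicity [6]. The example lies outside both classes.

The second concerns the uncontrolled equation $\dot v=-F(v)$. Smith [7] and Li and Muldowney [8, 9] proved that its bounded trajectories converge to single equilibria if $F\in C^1(\mathbb R^n)$ and $\lambda_1+\lambda_2>0$, so that areas contract strictly. Later developments are in [10–12]. We borrow from this work the idea of following the area of a surface spanning a closed curve.

Condition (2.3), however, supplies no strict contraction, and the conclusion of that theorem fails under it. The contraction must come from the feedback. We shall see that it is guaranteed only to second order in the Jacobian and may vanish altogether. The main task is to show that this weak contraction is enough.

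## 3. CONTROLLED METHODS

Let $\pi_\Omega$ be the projection onto $\Omega$, and let $\alpha>0$. The processes of [1] have the form $\dot v+v=\pi_\Omega(v-\alpha F(v+u))$, where $u$ is a control. The derivative control $u=\dot v$ gives the implicit process

$$\dot v+v=\pi_\Omega(v-\alpha F(v+\dot v)),\tag{3.1}$$

and the residual control gives the explicit process

$$\dot v+v=\pi_\Omega(v-\alpha F(\bar u)),\qquad\bar u=\pi_\Omega(v-\alpha F(v)).\tag{3.2}$$

Their iterative analogs are the proximal and extragradient methods:

$$v^{k+1}=\pi_\Omega(v^k-\alpha F(v^{k+1})),\tag{3.3}$$

$$v^{k+1}=\pi_\Omega(v^k-\alpha F(\bar u^k)),\qquad\bar u^k=\pi_\Omega(v^k-\alpha F(v^k)).\tag{3.4}$$

Suppose that $\lambda_1\ge-\rho$ almost everywhere, where $\rho\ge0$ and $\alpha\rho<1$. Under (2.3) one may take $\rho=\theta L$, where $L$ is a Lipschitz constant of $F$. Then $I+\alpha F$ is strongly monotone on $\Omega$. Hence, for each $v\in\mathbb R^n$, the inequality

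$$\langle u+\alpha F(u)-v,w-u\rangle\ge0\quad\forall w\in\Omega\tag{3.5}$$

has a unique solution $u=J(v)\in\Omega$. The map $J$ is Lipschitz and depends continuously on $F$ in the uniform norm. Process (3.1) is the equation $\dot v=J(v)-v$, and its rest points form $\Omega^*$.

The distance to a solution no longer has to decrease, so we estimate a circulation instead. For a $C^1$ field $X$ and $0<s\le1$, put $G=-X'$ and consider the differential form

$$\beta=|X|^s\langle X,dv\rangle.$$

Its integral along a solution of $\dot v=X(v)$ is $\int|\dot v|^{2+s}dt$. The map $x\mapsto|x|^sx$ is $C^1$, with derivative of norm at most $2|x|^s$. Thus $\beta$ is $C^1$ and

$$|d\beta(e,f)|\le2|X|^s(|Ge|+|Gf|).\tag{3.6}$$

## 4. CONVERGENCE UNDER THE DERIVATIVE CONTROL

**Theorem 1.** *If $\Omega$ is compact with diameter $D$, condition (2.3) holds, $\lambda_1\ge-\rho$ almost everywhere with $\rho\ge0$, and*

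$$\theta+2\alpha\rho<1,\tag{4.1}$$

*then every trajectory of (3.1) with $v(0)\in\Omega$ satisfies $\dot v(t)\to0$ and $\operatorname{dist}(v(t),\Omega^*)\to0$ as $t\to\infty$. Moreover,*

$$\int_0^\infty|\dot v|^{2+s}dt\le\frac{14D^{2+s}}{s-\theta-(1+s)\alpha\rho}\qquad\text{whenever}\qquad\frac{\theta+\alpha\rho}{1-\alpha\rho}<s\le1.\tag{4.2}$$

**Proof.** The range of $s$ is nonempty by (4.1). Fix such an $s$ and denote the denominator of the bound in (4.2) by $2m$. Then $0<m\le s/2$.

*Step 1. The effect of the feedback.* Assume first that $F$ is smooth near $\Omega$. Put $X=J-I$. We claim that, wherever $J$ is differentiable,

$$\langle Gf,f\rangle+s\langle Ge,e\rangle\ge mg^2\quad\forall e,f,\qquad\text{where } g^2=|Ge|^2+|Gf|^2.\tag{4.3}$$

Write (3.5) at the points $v$ and $v+\tau\xi$, testing each inequality with the solution of the other. Add, divide by $\tau^2$, and let $\tau\to0$. With $\zeta=J'(v)\xi=\xi-G\xi$ and $S=S(J(v))$, this gives $\langle G\xi,\zeta\rangle\ge\alpha\langle S\zeta,\zeta\rangle$. Equivalently,

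$$\langle G\xi,\xi\rangle\ge|G\xi|^2+\alpha\langle S(\xi-G\xi),\xi-G\xi\rangle.$$

Let $k=1-m/s$. Then $k(s-\theta)\ge s-\theta-m>(1+s)\alpha\rho$, and in particular $k>\alpha\rho$. For real $p,q$ and $x>-k$,

$$kq^2+x(p-q)^2\ge\chi(x)p^2,\qquad\chi(x)=\frac{kx}{k+x}.$$

Applying this in an eigenbasis of $S$, we obtain

$$\langle G\xi,\xi\rangle\ge\frac ms|G\xi|^2+\langle\chi(\alpha S)\xi,\xi\rangle.$$

The function $\chi$ is increasing. By (2.2), it therefore remains to check that $\chi(\alpha\lambda_1)+s\chi(\alpha\lambda_2)\ge0$. This is clear if $\lambda_1\ge0$. Otherwise $\theta>0$, $\alpha\lambda_1=-a$ with $0<a\le\alpha\rho$, and $\alpha\lambda_2\ge a/\theta$. The sum is then at least

$$-\frac{ka}{k-a}+\frac{ska}{k\theta+a}=\frac{ka\,[k(s-\theta)-(1+s)a]}{(k-a)(k\theta+a)}\ge0.$$

This proves (4.3).

*Step 2. Smoothing.* A general $F$ is the uniform limit on $\Omega$, as $\varepsilon\to0$, of the fields

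$$\int F((1-\varepsilon)v+\varepsilon z)\,\omega(z)\,dz,$$

where $\omega$ is a smooth probability density supported in the interior of $\Omega$. These fields are smooth near $\Omega$, and by (2.2) they satisfy the same hypotheses.

Next, convolve the corresponding map $J$ with a smooth probability density of small support. Its values remain in $\Omega$. Inequality (4.3) is preserved because it defines a convex set of matrices $G$.

Estimate (4.2) on a finite time interval passes to these uniform limits by Gronwall's inequality. In proving it we may therefore assume that $X$ is smooth and that (4.3) and $v+X(v)\in\Omega$ hold everywhere. Let $\varphi_t$ be the flow of $X$. The formula

$$v(t)=\exp(-t)v(0)+\int_0^t\exp(\tau-t)\,[v(\tau)+X(v(\tau))]\,d\tau$$

shows that $\varphi_t\Omega\subset\Omega$ for $t\ge0$. Also, $|X|\le D$ on $\Omega$.

*Step 3. An estimate along one trajectory.* Let $x(t)=\varphi_t(x_0)$ with $x_0\in\Omega$, and let $\xi(t)=\varphi_t'(x_0)\xi_0$. We show that

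$$\int_0^\infty|d\beta(X,\xi)|\,dt\le\frac{6D^{1+s}}m|\xi_0|.\tag{4.4}$$

Both $X(x(t))$ and $\xi(t)$ solve the equation $\dot\xi=-G\xi$. If they are linearly dependent, the integrand vanishes identically. Otherwise, orthonormalize them to obtain $e=X/|X|$ and $f$, and put $p=\langle\xi,f\rangle>0$. The usual formulas for the change of length and area read

$$\frac d{dt}\ln|X|=-\langle Ge,e\rangle,\qquad\frac d{dt}\ln(|X|p)=-\langle Ge,e\rangle-\langle Gf,f\rangle.$$

By (4.3), the function $b=|X|^sp$ satisfies $\dot b\le-mg^2b$. Hence $b$ is nonincreasing and

$$\int_0^\infty bg^2dt\le\frac{b(0)}m.\tag{4.5}$$

No lower bound for $g$ is available, but a trajectory cannot move through a bounded set for long without changing its velocity. To use this, put $z=x(t)-x_0$. Then

$$|X|^2=\frac d{dt}\langle z,X\rangle+\langle z,GX\rangle,\qquad|\langle z,X\rangle|\le D^2,\qquad|\langle z,GX\rangle|\le D|X|g.$$

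Multiply by $b$ and integrate by parts, using $z(0)=0$, $\dot b\le0$, and (4.5). For $M=\int_0^Tb|X|^2dt$ we find

$$M\le D^2b(0)+D\sqrt{Mb(0)/m},$$

whence $M\le3D^2b(0)/m$ for every $T$. By (3.6), $|d\beta(X,\xi)|\le3b|X|g$. The Cauchy–Schwarz inequality now bounds the integral in (4.4) by $3\sqrt3\,Db(0)/m$. Since $b(0)\le D^s|\xi_0|$, estimate (4.4) follows.

*Step 4. Closing the trajectory.* Let $\Gamma$ be the arc $v([0,T])$ followed by the chord from $v(T)$ to $v(0)$. Put $N(t)=\oint_{\varphi_t\Gamma}\beta$. By Cartan's formula,

$$N'(t)=\oint_{\varphi_t\Gamma}d\beta(X,\cdot).$$

The image of the arc is tangent to $X$ and contributes nothing. The chord has length at most $D$, so (4.4) gives

$$|N(t)-N(0)|\le6D^{2+s}/m\quad\forall t\ge0.\tag{4.6}$$

Span $\Gamma$ by a cone $\Sigma\subset\Omega$. Let $a(t)$ be the factor by which $\varphi_t$ multiplies an area element of $\Sigma$, and let $e,f$ span the image of that element. Adding (4.3) for the pairs $(e,f)$ and $(f,e)$ gives $\dot a\le-mg^2a$. Thus $a\le1$ and $\int_0^\infty a^2g^2dt\le1/m$.

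By Stokes' theorem and (3.6), $|N(t)|\le3D^s\int_\Sigma ag$. Hence $N$ is square integrable on $[0,\infty)$ and tends to zero along some sequence. It follows from (4.6) that $N(0)\le6D^{2+s}/m$. The chord contributes at most $D^{2+s}$ to $N(0)$ in absolute value, so

$$\int_0^T|\dot v|^{2+s}dt\le7D^{2+s}/m.$$

This is (4.2).

Finally, for the original process the function $t\mapsto\dot v(t)=X(v(t))$ is Lipschitz, so (4.2) forces it to tend to zero. Every limit point of $v(t)$ is therefore a zero of $X$ and belongs to $\Omega^*$. □

By (3.5), the predicted point $v+\dot v$ solves the problem exactly after $F$ is shifted by a constant vector of length $|\dot v|/\alpha$. By (4.2), the total time during which $|\dot v|>\varepsilon D$ is at most $7m^{-1}\varepsilon^{-2-s}$.

For small $\alpha\rho$ the exponent can be taken close to $2+\theta$. At $\theta=0$ this agrees with the exponent $2$ obtained in [1] from (1.2). We do not know whether $2+\theta$ is the best exponent for $\theta>0$.

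## 5. CONVERGENCE UNDER THE RESIDUAL CONTROL

In this section $\Omega=\mathbb R^n$. We assume that $F$ is continuously differentiable and that, on the ball $|v|\le2R$,

$$|F|\le\Lambda R,\qquad\|F'\|\le\Lambda,\qquad\|F'(v)-F'(w)\|\le\frac\Lambda R|v-w|.\tag{5.1}$$

**Theorem 2.** *There are absolute constants $c_0,C_0>0$ with the following property. If (5.1) and (2.3) hold on the ball $|v|\le2R$, where $\theta<1$, and $\alpha\Lambda\le c_0(1-\theta)$, then every trajectory of (3.2) and every sequence (3.4) that stays in the ball $|v|<R$ satisfies, respectively,*

$$\int_0^\infty|\dot v|^3dt\le C_0\alpha\Lambda R^3,\qquad\sum_{k=0}^\infty|v^{k+1}-v^k|^3\le C_0\alpha\Lambda R^3.$$

*In both cases $F$ tends to zero along the process, and so does the distance to $\Omega^*$.*

**Proof.** Rescale so that $R=1$. Put $\ell=\alpha\Lambda$ and $\kappa=10^{-4}$. We choose $c_0$, and hence $\ell$, sufficiently small in comparison with $\kappa$.

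On the closed unit ball $B$, define $\bar u=v-\alpha F(v)$ and $X=-\alpha F(\bar u)$. Then $|X|\le\ell$ and $|\bar u-v|\le2|X|$. The norm and the Lipschitz constant of $G=-X'$ are at most $2\ell$. We use the form $\beta$ with $s=1$.

To treat both processes at once, let $0<h\le1$ and consider points $v^0,\dots,v^{N+1}\in B$ such that $v^{k+1}=v^k+hX_k$, where $X_k=X(v^k)$. We shall prove that

$$M:=h\sum_{k<N}|X_k|^3\le10^5\ell.\tag{5.2}$$

*Step 1. The Jacobian.* Let $A=\alpha F'(\bar u)$, let $A_0$ be its symmetric part, and let $E=A-\alpha F'(v)$. Then $\|E\|\le2\ell|X|$ and $G=A-A^2+AE$. Since $A^\top=2A_0-A$, Young's inequality gives

$$\begin{aligned}\langle Ge,e\rangle&=\langle A_0e,e\rangle+|Ae|^2-2\langle A_0e,Ae\rangle+\langle2A_0e-Ae,Ee\rangle\\&\ge\langle We,e\rangle+\tfrac34|Ae|^2-12\ell^2|X|^2,\end{aligned}\tag{5.3}$$

where $W=A_0-9A_0^2$.

Let $a_1\le a_2$ be the two smallest eigenvalues of $A_0$. The function $x-9x^2$ increases on $[-\ell,\ell]$. If $a_1\ge0$, then $W\ge0$. If $a_1<0$, then $|a_1|\le\theta a_2$, and the two smallest eigenvalues of $W$ have sum at least $(1-\theta)a_2-18a_2^2\ge0$. In either case,

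$$\langle We,e\rangle+\langle Wf,f\rangle\ge0.\tag{5.4}$$

*Step 2. A map that does not increase areas.* To compensate for the last term of (5.3), introduce the auxiliary map

$$Q(v)=v+h\bigl(X(v)-\kappa|X(v)|^2v\bigr).$$

We have $Q'=I-h\widetilde G$, where $\widetilde Ge=Ge+\kappa|X|^2e-2\kappa\langle X,Ge\rangle v$. By (5.3),

$$2\langle\widetilde Ge,e\rangle\ge2\langle We,e\rangle+\tfrac32|Ae|^2+(\kappa-24\ell^2)|X|^2-4\kappa|Ge|^2.$$

Both $|Ge|$ and $|\widetilde Ge|$ are at most $(1+2\ell)|Ae|+\ell|X|$. Their squares are therefore at most $1.1|Ae|^2+C\ell^2|X|^2$, with an absolute constant $C$. For small $\ell$ it follows that

$$|Q'e|^2\le1-h\bigl(2\langle\widetilde Ge,e\rangle-|\widetilde Ge|^2\bigr)\le1-h\bigl(2\langle We,e\rangle+\tfrac14|Ge|^2+\tfrac\kappa2|X|^2\bigr).$$

Average this inequality over $e$ and $f$, and apply (5.4). Since $\frac18|Ge|^2+\frac\kappa4|X|^2\ge\frac1{300}|X||Ge|$, and likewise for $f$, estimate (3.6) yields

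$$|Q'e\wedge Q'f|\le1-\frac h{600}|d\beta(e,f)|.\tag{5.5}$$

For a closed Lipschitz curve $\Gamma$, let $\mathcal A(\Gamma)$ be the infimum of the areas, counted with multiplicity, of Lipschitz discs spanning it. A Lipschitz homotopy changes $\mathcal A$ by at most the area it sweeps. If $\Gamma\subset B$, it suffices to use discs in $B$, because $\pi_B$ does not increase area. Integrating (5.5) over such discs and using Stokes' theorem, we get

$$\mathcal A(Q\Gamma)\le\mathcal A(\Gamma)-\frac h{600}\oint_\Gamma\beta.\tag{5.6}$$

*Step 3. Comparison of polygons.* Let $\Gamma$ be the closed polygon with vertices $v^0,\dots,v^N$, and let $\Gamma'$ be the one with vertices $v^1,\dots,v^{N+1}$. They differ by two triangles, each of area at most $h\ell$.

Join $Q\Gamma$ to $\Gamma'$ by the linear homotopy. At the point $w=(1-\tau)v^k+\tau v^{k+1}$, where $k<N$ and $0\le\tau\le1$, we have

$$|X(w)-X_k|\le2\ell|X_k|,\qquad|X(w)-(1-\tau)X_k-\tau X_{k+1}|\le\ell|X_k|^2.\tag{5.7}$$

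Thus $Q(w)$ lies within $3\kappa h|X_k|^2$ of the corresponding point of $\Gamma'$. The two corresponding arcs have length at most $2h|X_k|$, so this edge sweeps an area of at most $6\kappa h^2|X_k|^3$. On the closing edge the distance is at most $3h\ell$ and the lengths are at most $4$. Altogether,

$$\mathcal A(\Gamma)\le\mathcal A(Q\Gamma)+h(6\kappa M+14\ell).$$

The first inequality in (5.7) also gives $\oint_\Gamma\beta\ge M/2-2\ell^2$. Combining these estimates with (5.6), we obtain

$$\frac{M/2-2\ell^2}{600}\le6\kappa M+14\ell,$$

which implies (5.2).

For $h=1$, inequality (5.2) is the required estimate for (3.4). On a finite time interval, the Euler polygons of (3.2) converge uniformly as $h\to0$ and lie in $B$ for small $h$. This gives the integral estimate. In both cases $X\to0$, as in Theorem 1, and $\alpha|F(v)|\le2|X(v)|$ completes the proof. □

The explicit process with active constraints is not covered by this argument.

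## 6. LIMITS OF THE CONVERGENCE THEOREMS

We identify $\mathbb R^2$ with $\mathbb C$ and use polar coordinates $r,\phi$. Each field below comes from the goal function $\Phi(v,w)=\langle F(v),w\rangle$.

**Theorem 3.** *The following assertions hold for $n=2$.*

(a) *There is a smooth field on a disc, satisfying (2.3) with $\theta=1$, for which both (3.1) and (3.2) have trajectories bounded away from $\Omega^*$ for every sufficiently small $\alpha$. The same occurs for a family of smooth, uniformly Lipschitz fields, depending on $\alpha$, that satisfy (2.3) with $\theta=1-c\alpha$, where $c>0$ is fixed.*

(b) *For each $\theta\in(0,1)$ there is a smooth gradient field on a rectangle, satisfying (2.3), for which both (3.1) and (3.2) have a trajectory whose limit set is a nondegenerate segment, for every sufficiently small $\alpha$.*

(c) *For each $\theta\in(0,1)$ there is a constant $L$ with the following property. For either of the iterations (3.3) and (3.4), every large integer $N$, and $\alpha=2\pi/N$, there is an $L$-Lipschitz $C^1$ field on $\mathbb R^2$, satisfying (2.3) and $F(0)=0$, for which the iteration has a cycle of length $N$ on the unit circle. Here $\Omega$ is either the plane or the disc $r\le2$.*

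**Proof.** (a) We use the classical averaging argument for perturbed Hamiltonian systems. Let $q(\phi)=1+\frac12\cos4\phi$ and $H=\zeta(r)\,rq(\phi)$. Here $\zeta$ is smooth, takes values in $[0,1]$, vanishes near $0$, and equals $1$ for $r\ge1/4$. On $\Omega=\{r\le3\}$ put

$$F_0=i\nabla H,\qquad F=F_0+\gamma\alpha v,\qquad\gamma\in\{0,1/8\}.$$

Let $L_0$ be a Lipschitz constant of $F_0$. Since $\operatorname{div}F_0=0$, the eigenvalues of $S$ are $\gamma\alpha\pm\mu(v)$ with $0\le\mu\le L_0$. Hence (2.3) holds with $\theta=1-\gamma\alpha/L_0$.

The curve $\Gamma=\{H=1\}$ lies in the annulus $2/3\le r\le2$ and is a periodic orbit of $-F_0$. For small $\alpha$ the projections are inactive near $\Gamma$, and both processes take the form

$$\dot v=-\alpha F_0+\alpha^2Y+O(\alpha^3),\qquad Y=F_0'F_0-\gamma v.$$

We have $\operatorname{div}(F_0'F_0)=-2\det\nabla^2H$. On $\Gamma$ we have $\nabla H=(q+iq')\exp(i\phi)$, so Green's formula gives

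$$\iint_{H<1}\det\nabla^2H=\frac12\int_0^{2\pi}\bigl(q^2-(q')^2\bigr)\,d\phi=-\frac{7\pi}8.$$

The integral of $\langle\nabla H,Y\rangle$ over one period on $\Gamma$ equals the outward flux of $Y$. It is therefore at least $7\pi/4-8\pi\gamma>0$.

Subtracting the time mean and integrating along $\Gamma$, we find a smooth compactly supported function $K$ for which $\langle\nabla H,Y\rangle-\langle\nabla K,F_0\rangle$ equals a constant $\nu>0$ on $\Gamma$. The level set $H+\alpha K=1$ lies within $O(\alpha)$ of $\Gamma$, and on it

$$\frac d{dt}(H+\alpha K)=\alpha^2\nu+O(\alpha^3)>0.$$

For small $\alpha$, the nonempty compact set $\{v\in\Omega\mid H+\alpha K\ge1\}$ is thus forward invariant and lies in $r\ge1/2$. There the angular component of $F$ is $q\ne0$. At a solution $F$ is zero or radial, so this set does not meet $\Omega^*$.

For the remaining parts we use a simple observation. In the plane, for a vector $z$ and a symmetric matrix $Z$,

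$$zz^\top+Z\ \text{ satisfies }\ \lambda_1+\theta\lambda_2\ge0\quad\text{if}\quad\theta|z|^2\ge2\|Z\|.\tag{6.1}$$

Indeed, $\lambda_1\ge-\|Z\|$ and $\lambda_2\ge|z|^2-\|Z\|$.

(b) We take a winding valley, as in the known examples of nonconvergent gradient flows [13], and compose it with a rapidly increasing function. Let $\Omega=[-x_0,x_0]\times[-2,2]$. For $x>0$ put

$$u=y-\sin\ln x,\qquad H=xu^2+x^5,\qquad P=\chi(H),\qquad\chi(H)=\exp(-H^{-11}).$$

For $x\le0$ put $P=0$. For small $x>0$ we have $x^5\le H\le10x$, and each derivative of $H$ is bounded by a power of $1/x$. Hence $F=\nabla P$ is smooth.

Moreover, $\|\nabla^2H\|\le C/x$ and

$$\nabla H=(u^2+5x^4)(1,0)+2xu\nabla u.$$

Taking the inner product with the vector $(1,x^{-1}\cos\ln x)$, which is orthogonal to $\nabla u$, gives $|\nabla H|\ge x^5$. Now

$$\nabla^2P=\chi'\Bigl[\frac{\chi''}{\chi'}\nabla H\nabla H^\top+\nabla^2H\Bigr],\qquad\frac{\chi''}{\chi'}|\nabla H|^2\ge H^{-12}x^{10}\ge10^{-12}x^{-2}.$$

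By (6.1), condition (2.3) holds if $x_0$ is small enough.

Consider the region $U=\{x>0,\ |u|\le x^2,\ H\le(x_0/2)^5\}$. For small $\alpha$ the projections are inactive on $U$, and both processes satisfy $|\dot v+\alpha F|\le\alpha|F|/2$. The velocity thus makes an angle of at most $\pi/6$ with $-\nabla H$, and $H$ decreases.

On the walls $\pm u=x^2$, the gradient $\nabla H$ is a positive multiple of $\pm\nabla u+(3x,0)$, while the outer normal is $\pm\nabla u-(2x,0)$. Since $|\nabla u|\ge1$, the angle between them is $O(x)$. So the velocity points into $U$ when $x_0$ is small.

The points with $x=0$ are rest points and cannot be reached in finite time. A trajectory starting in $U$ therefore stays there. Since $F\ne0$ on $U$, we get $H\to0$ and $x\to0$. The inequality $|y-\sin\ln x|\le x^2$ shows that the limit set is $\{0\}\times[-1,1]$.

(c) Choose a smooth function $\zeta$ supported in $(-5,5)$ with $\zeta(0)=1$ and $|\zeta'|\le1/4$. Put

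$$\eta(\sigma,\psi)=\sigma+2\zeta(\sigma)\sin(\psi-\sigma),\qquad H=\eta(N\ln r,N\phi).$$

Let $P=N^{-2}\exp(KH)$ for $0<r\le r_1=\exp(5/N)$, and let $P(0)=0$. Near $r_1$ this function is radial. Continue it to $r>r_1$ by its quadratic Taylor polynomial in $r$.

Since $\eta_\sigma+\eta_\psi\ge1/2$, on the annulus $|N\ln r|\le5$ we have

$$cN\le|\nabla H|\le CN,\qquad\|\nabla^2H\|\le CN^2,$$

with positive constants independent of $N$. By (6.1), a fixed large $K=K(\theta)$ makes $\nabla P$ satisfy (2.3) there. Off the annulus, $P$ is a convex increasing function of $r$. Thus $P\in C^2(\mathbb R^2)$, its gradient satisfies (2.3), and its Hessian is bounded uniformly in $N$. Also,

$$\nabla P(1)=\frac KN(-1+2i).$$

For real $a,b$, consider

$$F(v)=(1+a\alpha)iv+\frac{2\pi b}K\nabla P(v).$$

Let the parameter $z=-b+i(a+2b)$ range over the disc $|z+\frac12|\le\frac14$. Then $b>0$, so (2.3) holds, and these fields have a common Lipschitz constant. They commute with the rotation through the angle $\alpha$, and $F(1)=i+\alpha z$.

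Put $w=\exp(-i\alpha)$. Iteration (3.3) takes $1$ to $w$ if $1-\alpha F(w)-w=0$. Since $F(w)=wF(1)$,

$$1-\alpha F(w)-w=-\alpha^2\bigl(z+\tfrac12+O(\alpha)\bigr).$$

For (3.4), the value $F(w)$ must be replaced by $F(\bar u)$, where $\bar u=1-\alpha F(1)=w+O(\alpha^2)$. This changes only the remainder.

In both cases the remainder is continuous in $z$ and uniformly small. For large $N$, Brouwer's theorem provides a value of $z$ for which the iteration takes $1$ exactly to $w$. By symmetry, $v^k=\exp(-ik\alpha)$ is then a cycle of length $N$. □

Part (a) shows that the restriction $\alpha\rho<(1-\theta)/2$ in Theorem 1 has the right order as $\theta\to1$. Part (b) shows that convergence to the set $\Omega^*$ cannot be improved to convergence to a point. The latter does follow when $\Omega^*$ is totally disconnected, since the limit set is connected.

Part (c) shows that the last bound in (5.1) cannot be dropped for the extragradient method. It also separates the differential process (3.1) from its iterative analog (3.3). Both converge for skew-symmetric goal functions. Under (2.3) with any $\theta\in(0,1)$, a step chosen from $\theta$ and the Lipschitz constant alone still brings (3.1) to the solution set on every compact $\Omega$, whereas (3.3) can cycle.

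## LITERATURE CITED

1. A.S. Antipin, *Differential Equations*, **31**, No. 11, pp. 1754–1763 (1995).
2. F.R. Harvey and H.B. Lawson, Jr., *p-Convexity, p-Plurisubharmonicity and the Levi Problem*, arXiv:1111.3895.
3. G.M. Korpelevich, *Ekonomika i Mat. Metody*, **12**, No. 4, pp. 747–756 (1976).
4. J. Diakonikolas, C. Daskalakis, and M.I. Jordan, *Efficient Methods for Structured Nonconvex-Nonconcave Min-Max Optimization*, arXiv:2011.00364.
5. T. Pethick, P. Latafat, P. Patrinos, O. Fercoq, and V. Cevher, *Escaping Limit Cycles: Global Convergence for Constrained Nonconvex-Nonconcave Minimax Problems*, arXiv:2302.09831.
6. E. Gorbunov, A. Taylor, S. Horváth, and G. Gidel, *Convergence of Proximal Point and Extragradient-Based Methods Beyond Monotonicity: the Case of Negative Comonotonicity*, arXiv:2210.13831.
7. R.A. Smith, *Proc. Roy. Soc. Edinburgh Sect. A*, **104**, pp. 235–259 (1986).
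8. M.Y. Li and J.S. Muldowney, *J. Differential Equations*, **106**, pp. 27–39 (1993).
9. M.Y. Li and J.S. Muldowney, *Rocky Mountain J. Math.*, **25**, pp. 365–379 (1995).
10. C. Wu, I. Kanevskiy, and M. Margaliot, *k-Contraction: Theory and Applications*, arXiv:2008.10321.
11. A. Matveev and A. Pogromsky, *Contraction Theory: Hausdorff–Riemann Measures as Set-Based Lyapunov Functions*, arXiv:2603.02797.
12. M. Anikushin, *On the Bendixson Criterion for Attractors of Dynamical Systems in Metric Spaces*, arXiv:2611.10918.
13. J. Palis and W. de Melo, *Geometric Theory of Dynamical Systems*, Springer, New York (1982).
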